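# Minimum Clique Routing on Ring Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A ring network is usually sized in two phases. Each demand is first routed in one of the two directions, and the routed demands are then assigned to slots. Carpenter, Cosares and Saniee showed that minimizing the link load in the first phase can nearly double the number of slots, and they suggested minimizing the largest clique of overlapping demands instead. The best previous approximation ratio for that problem is 3/2, and its complexity for unit demands has been open. We give a deterministic polynomial-time approximation scheme for arbitrary demand quantities. We also prove that the problem is NP-hard when all quantities are 1, so it has no fully polynomial scheme unless P = NP. Together with a coloring theorem of Karapetian, the scheme gives a two-phased (3/2+ε)-approximation algorithm for demand routing and slotting. For fixed ε, that algorithm runs in time polynomial in the numbers of nodes and demand units.

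## 1. Introduction

The cost of a SONET or optical ring depends on the number of slots, or wavelengths, that it provides. Each demand travels entirely clockwise or entirely counter-clockwise, and each unit of it keeps one slot along its route. The Demand Routing and Slotting Problem [DRSP] of Carpenter, Cosares and Saniee [CCS97] asks for the fewest slots that can carry a given set of demands.

Planners commonly fix the routes before they assign any slots. They therefore need an objective for the routing phase that predicts the number of slots and that can itself be optimized. Link load can be optimized to any fixed accuracy, but it is a poor predictor. In their concluding remarks, the authors of [CCS97] propose the maximum clique of the overlap graph as a replacement. This is a better predictor, but it has not been known whether it can be optimized. We call the task the Minimum Clique Routing Problem [MCRP].

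This paper determines the approximability of MCRP. Its contributions are: 1) a polynomial-time approximation scheme for arbitrary demand quantities; 2) a proof that MCRP is NP-hard for unit demands, even if no two share an endpoint; and 3) as a consequence of the first result, a two-phased method for DRSP that is within 3/2+ε of optimal.

Section 2 reviews earlier work on routing objectives. Section 3 states the problem and the two main theorems. Section 4 presents the approximation scheme, and Section 5 proves the hardness result. Section 6 returns to slotting, and the last section lists some remaining questions.

## 2. Choosing a Routing Objective

One approach is to route by a fixed rule, such as avoiding one edge or taking the fewest hops. When followed by Tucker's slotting heuristic [Tuck75], a large class of such rules gives 2-approximation algorithms for DRSP [CCS97].

A second approach is to minimize the maximum load. This is the Ring Loading problem, which has a good additive approximation [SSW98] and a polynomial-time approximation scheme [Kha97]. However, even an optimal loading followed by an optimal slotting can use nearly twice the necessary number of slots [CCS97, Observation 2].

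Ratios below 2 have been published for unit demands. Cheng [Che04] obtains a ratio that is less than 2 but tends to 2 as the ring grows. Kumar [Kum98] gives a randomized algorithm with ratio 3/2 + 1/(2e) + o(1) when the optimum is large compared with the logarithm of the ring size. We know of no published constant ratio below 2 for arbitrary quantities.

A third approach is to minimize the maximum clique. Stefanakos and Erlebach [SE04] took up this objective for optical rings. The closest work to ours is by Escalante, Matamala, Rapaport, Tolomei and Torres [EMRTT23]. They prove that MCRP is NP-hard for arbitrary quantities and give a 3/2-approximation algorithm. For unit demands they give a fixed-parameter algorithm and leave the complexity open.

We borrow several tools. The reduction of circular arc cliques to bipartite matching is classical [Gav74]. The form that we use, with one fixed point of the circle and a planar grid, appears in the clique algorithm of Moschetti, Polak and Schmidt [MPS26]. Our dynamic program follows the portal and guillotine methods of Arora [Aro98] and Mitchell [Mit99], and its rounding step is a form of linear grouping [FL81]. The exchange of parallel demands in Section 5.3 is familiar from [SSW98].

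## 3. Notation and Problem Formulations

### 3.1. Notation

The ring has nodes 1,…,n in clockwise order. Edge e joins nodes e and e+1, and edge n joins nodes n and 1. There are K demands, and several may have the same endpoints. Demand k has a positive integer quantity $d_k$, and $d(A)$ denotes the total quantity of a set A of demands.

The clockwise route of demand k is an interval of edges $I_k=[l_k,r_k]\subseteq\{1,\dots,n-1\}$. Its counter-clockwise route is the complement of $I_k$, which contains edge n. We identify a *routing* with the set F of demands that go counter-clockwise.

Write $a\preceq b$ if $I_a\subseteq I_b$, and let $P_e=\{k : e\in I_k\}$. A subset U of a set S of demands is *closed in S* if $a\in U$, $b\in S$ and $a\preceq b$ imply $b\in U$. We call U *admissible* if it is closed in the set of all demands and is contained in some $P_e$. The symbol $\triangle$ denotes symmetric difference.

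### 3.2. MCRP Formulation

Two routes *overlap* if they share an edge. A *clique* of F is a set of demands whose routes overlap pairwise. Let $\omega(F)$ be the largest total quantity of a clique. This is the clique number of the circular arc graph that has one vertex for each routed unit. MCRP asks for a routing that attains

$$\omega^*=\min_F\ \omega(F).$$

**Theorem 1:** For every $0<\varepsilon\le1$, a deterministic algorithm finds a routing F with $\omega(F)\le(1+\varepsilon)\omega^*$. The quantities may be arbitrary positive integers written in binary. Apart from a polynomial-time rounding of the quantities, the running time is $(nK/\varepsilon)^{O(1/\varepsilon^5)}$.

**Theorem 2:** Deciding whether $\omega^*\le\kappa$ is NP-complete, even if all quantities equal 1 and no two demands share an endpoint. Hence MCRP has no fully polynomial approximation scheme unless P = NP.

### 3.3. Cliques and Pairings

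A clockwise demand a and a counter-clockwise demand b fail to overlap exactly when $a\preceq b$. This gives a convenient description of the objective.

**Lemma 1:** $\omega(F)=\max\{d(F\triangle U): U\text{ admissible}\}$.

**Proof:** Let U be admissible. The routes of $F\setminus U$ share edge n, and the routes of $U\setminus F$ share an edge. If $a\in U\setminus F$ and $b\in F\setminus U$, then $a\not\preceq b$ because U is closed. So $F\triangle U$ is a clique.

Conversely, let Q be a clique. Its clockwise members are pairwise intersecting intervals, so they share an edge. Let U consist of all b such that $a\preceq b$ for some $a\in Q\setminus F$. Then U is admissible, contains $Q\setminus F$, and avoids $Q\cap F$. Thus $Q\subseteq F\triangle U$. ■

For a set S of demands, define

$$\omega_S(F)=\max\{d((F\cap S)\triangle U): U\text{ closed in }S\}.$$

A *pairing in S* is a multiset of pairs $(a,b)$ with $a\in S\setminus F$, $b\in S\cap F$ and $a\preceq b$, in which each demand k occurs at most $d_k$ times. Let $\nu_S(F)$ be the largest size of a pairing in S.

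**Lemma 2:** $\omega_S(F)=d(S)-\nu_S(F)$. Moreover, $\omega(F)$ can be computed in polynomial time.

**Proof:** Form the bipartite graph that joins $a\in S\setminus F$ to $b\in S\cap F$ when $a\preceq b$. As in Lemma 1, its independent sets are exactly the subsets of the sets $(F\cap S)\triangle U$ with U closed in S. The identity is then the weighted form of König's theorem. By Lemma 1, $\omega(F)=\max_e\,[\,d(F\setminus P_e)+\omega_{P_e}(F)\,]$, and each term takes one maximum flow computation. ■

Let $W=\omega(\emptyset)=\max_e d(P_e)$. Both F and $P_e\setminus F$ are cliques of F, so

$$\omega^*\le W\le2\omega^*. \tag{1}$$

## 4. The Routing Problem

Throughout this section m is a positive integer and $\delta=1/m$. We first reduce to routing the demands whose intervals contain one edge. We then show that the objective is nearly determined by a bounded number of totals and pairing sizes. Finally, we approximate all of those pairings at once by dynamic programming.

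### 4.1. Reduction to One Edge

**Lemma 3:** There are an edge $f<n$ and a routing $F_1$ such that $\omega(F_1)\le\omega^*+\delta W$ and $|F_1\setminus P_f|<m$.

**Proof:** Let $F^*$ be optimal. Call a demand *small* if its quantity is at most $\delta W$. We move small members of $F^*$ into two sets L and R, which are initially empty.

Suppose that the remaining small members have no common edge. Choose among them a demand a with the least right end and a demand b with the greatest left end. Then $r_a<l_b$. Move a to L if $d(L)\le d(R)$, and otherwise move b to R.

This rule maintains $|d(L)-d(R)|\le\delta W$. It also keeps every interval of L strictly to the left of every interval of R. For example, when a is moved, every $b'\in R$ has $l_{b'}\ge l_b>r_a$.

When the process stops, the remaining small members, if any, share an edge f. Put $F_1=F^*\setminus(L\cup R)$. Since $d(F^*)\le\omega^*\le W$, fewer than m members of $F^*$ are not small. This proves the bound on $|F_1\setminus P_f|$.

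An admissible set U must avoid L or R. If it avoids R, then

$$d(F_1\triangle U)\le d(F^*\triangle U)+d(L)-d(R)\le\omega^*+\delta W.$$

The other case is symmetric, and Lemma 1 completes the proof. ■

### 4.2. Slabs

Fix f and write $P=P_f$, so that $d(P)\le W$. Partition the edges $1,\dots,f$ into at most $2m+1$ consecutive blocks, each of which satisfies one of two conditions. Either the block is a single edge, or the members of P with left end in the block have total quantity at most $\delta W$. To do so, scan from the left. Whenever the next edge would take the running total above $\delta W$, close the current block, make that edge a block by itself, and reset the total.

A *left slab* is the set of members of P whose left ends lie in a union of consecutive blocks. Define *right slabs* in the same way, using right ends and the edges $f,\dots,n-1$. Let $S_1,\dots,S_q$ be all the slabs, including the empty set. Then $q=O(m^2)$.

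**Lemma 4:** Suppose that routings $F_1$ and $F_2$ agree outside P, and that every slab S satisfies

$$d(F_2\cap S)=d(F_1\cap S),\qquad \nu_S(F_2)\ge\nu_S(F_1)-\delta W. \tag{2}$$

Then $\omega(F_2)\le\omega(F_1)+5\delta W$.

**Proof:** Let $U\subseteq P_\theta$ be admissible. By symmetry, assume that $\theta\le f$. Every interval of $U\setminus P$ ends before f. Let α be the greatest left end of these intervals, or 0 if there are none. Divide P into

$$A=\{k\in P: l_k\le\alpha\},\quad B=\{k\in P:\alpha<l_k\le\theta\},\quad C=\{k\in P: l_k>\theta\}.$$

Then $A\subseteq U$ and $C\cap U=\emptyset$.

Let V be a set closed in B that attains $\omega_B(F_1)$, and put $U'=(U\setminus B)\cup V\subseteq P_\theta$. We check that $U'$ is closed. A demand that contains a member of V lies in A or in V. A demand that contains a member of $U\setminus B$ lies in U and has left end at most α, so it lies in $U\setminus B$. Hence $U'$ is admissible.

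The sets $F_2\triangle U$ and $F_1\triangle U'$ agree outside P. Therefore

$$d(F_2\triangle U)-d(F_1\triangle U')\le[d(A\setminus F_2)-d(A\setminus F_1)]+[d(C\cap F_2)-d(C\cap F_1)]+[\omega_B(F_2)-\omega_B(F_1)].$$

Each of A and C contains a slab that omits quantity at most $\delta W$. So each of the first two brackets is at most $\delta W$.

The set B contains a slab S with $d(B\setminus S)\le2\delta W$. By Lemma 2, the third bracket equals

$$\nu_B(F_1)-\nu_B(F_2)\le\nu_S(F_1)+2\delta W-\nu_S(F_2)\le3\delta W.$$

The result now follows from Lemma 1. ■

### 4.3. Pairings as Sparse Flows

Consider the $n\times n$ grid with arcs directed rightward and upward. Place demand $k\in P$ at the point $(n-l_k,\,r_k)$. Then $a\preceq b$ exactly when a directed path, possibly with no arcs, leads from the point of a to the point of b. Demands at the same point belong to the same slabs.

A *flow for* $F\subseteq P$ consists of q integer flows, or commodities, in the grid. At each point, commodity j may be supplied up to the quantity of $S_j\setminus F$ located there. It may be absorbed up to the quantity of $S_j\cap F$ located there. It is otherwise conserved. The *value* of a commodity is its total supply. Decomposing into paths shows that this value is at most $\nu_{S_j}(F)$.

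A *box* is a rectangle of grid points. A *dissection* cuts the grid between two adjacent rows or columns, and continues in both parts until only single points remain. Put $\beta=8qm+10$. A box is *sparse* for a flow if at most $2\beta$ of the arcs that enter or leave it carry flow.

**Lemma 5:** For every $F\subseteq P$ there are a flow for F and a dissection such that every box of the dissection is sparse, and each commodity j has value at least $\nu_{S_j}(F)-\delta W$.

**Proof:** Start with a maximum pairing in each $S_j$. Regard each pair as a request for a unit path from its source point to its sink point. We construct the dissection from the top down. Whenever a cut separates the two ends of a request, we choose an arc on which the request crosses the cut. This replaces the request by one request in each part.

A request is *whole* if it is an original pair that has not yet been cut. Any other request in a box starts at the head of an arc entering the box, or ends at the tail of an arc leaving it. In that case we call this end of the request an *anchor*.

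Each box will have a set of marked rows and a set of marked columns, with at most β marks in all. Every chosen arc on its left or right side will lie in a marked row. Every chosen arc on its top or bottom side will lie in a marked column. This makes the box sparse. The whole grid has no marks.

We describe a vertical cut of a box. Horizontal cuts are symmetric.

*Requests with an anchor.* First mark the top and bottom rows of the box. Now every anchor lies in a marked row. A separated request with an anchor crosses the cut in the row of that anchor.

*Whole requests.* Treat each commodity separately, and suppose that the cut separates t of its whole requests. If $t<m$, let each cross in the row of its source, and mark these rows.

Otherwise put $g=\lfloor t/m\rfloor$, and number the requests so that their source rows satisfy $\sigma_1\le\dots\le\sigma_t$. Mark the rows $\sigma_g,\sigma_{2g},\dots$, of which there are fewer than 2m. For $i=1,\dots,t-g$, pair the source of request i with the sink of request $i+g$. Discard the g sources and g sinks that are left over.

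Each new pair has its source to the left of the cut and its sink to the right. Some multiple $i'$ of g lies in $[i,i+g]$. The new pair can cross in the marked row $\sigma_{i'}$, because $\sigma_i\le\sigma_{i'}\le\sigma_{i+g}$ and the sink of request $i+g$ is in row $\sigma_{i+g}$ or above. No demand is used more often than before, and we lose at most $\delta t$ pairs.

*Choice of the cut.* Both parts inherit all marked rows, and each inherits the marked columns that it contains. We have added at most $2qm+2$ marks.

Suppose that the box had x marked columns and y marked rows, with $x\ge y$ and $x\ge2$. Cut vertically so that each part receives at most $\lceil x/2\rceil$ of the marked columns. Each part then has at most

$$x+y-\lfloor x/2\rfloor+2qm+2\le\tfrac34\beta+2qm+\tfrac52=\beta$$

marks. If $y>x$ and $y\ge2$, cut horizontally in the same manner. If $x,y\le1$, any cut will do.

When only single points remain, the chosen arcs join up into the required paths. An original pair is separated as a whole request at most once. Hence each commodity loses at most a fraction δ of its pairs, and it began with at most W pairs. ■

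### 4.4. The Approximation Scheme

**Lemma 6:** In time $(nW)^{O(q^2m)}$ we can compute a list of subsets of P with the following property. For every $F_1\subseteq P$, some $F_2$ in the list satisfies (2) for all slabs.

**Proof:** A *state* of a box specifies:

- at most $2\beta$ boundary arcs, and the flow of each commodity on each of them, with all other boundary arcs carrying no flow;
- for each j, the quantity $c_j$ of $F\cap S_j$ located in the box;
- for each j, the supply $v_j$ of commodity j in the box.

All of these numbers lie in $\{0,\dots,W\}$. There are therefore $(nW)^{O(q^2m)}$ states over all boxes.

We build a table of states, and store one witness set F with each. For a single point, the choice of F matters only through the quantity routed counter-clockwise there. We find the possible quantities by the subset-sum recursion. We then enter every state for which the supply bounds, absorption bounds and conservation conditions can be met.

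Process the larger boxes in order of area. For each box, try every cut and every two entries for its parts that agree on the arcs across the cut. Take the union of their witnesses, add their values of $c_j$ and $v_j$, and retain the flows on the outer boundary. Enter the resulting state if the box is sparse. The list consists of the witnesses for the whole grid.

By induction, each entry is realized by its witness and by some flow in its box. So a witness $F_2$ for the whole grid has $d(F_2\cap S_j)=c_j$ and $\nu_{S_j}(F_2)\ge v_j$.

Now apply Lemma 5 to $F_1$. By induction up the dissection, the state that $F_1$ and its flow induce on each box is in the table. The witness stored for the state of the whole grid satisfies (2). ■

The complete method is as follows.

**Clique Routing Algorithm:**

*Step 1:* Set $m=\lceil40/\varepsilon\rceil$ and $\tau=\delta W/K$. Replace each $d_k$ by $\lceil d_k/\tau\rceil$, and recompute W.

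*Step 2:* For each edge $f<n$, form the slabs of $P_f$ and compute the list of Lemma 6.

*Step 3:* For each f, each F in its list, and each set H of fewer than m demands outside $P_f$, compute $\omega(F\cup H)$. Return the best routing found.

**Proof of Theorem 1:** Consider first the rounded instance. Take f and $F_1$ from Lemma 3. Step 3 tries $H=F_1\setminus P_f$ together with the set that Lemma 6 provides for $F_1\cap P_f$. By Lemma 4 and (1), the routing returned has value at most $\omega^*+6\delta W\le(1+12\delta)\omega^*$.

Now return to the original instance. For any set Q of demands, τ times the rounded quantity of Q lies between $d(Q)$ and $d(Q)+\delta W$. By (1), the routing returned is therefore within a factor $(1+12\delta)(1+2\delta)\le1+\varepsilon$ of optimal.

Each rounded quantity is at most $Km+1$, and $q^2m=O(m^5)$. This gives the running time. ■

## 5. Routing Unit Demands

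We reduce from planar monotone 3-satisfiability, which de Berg and Khosravi [BK12] proved NP-complete in the following form. Each clause has at most three literals, which are all positive or all negative. The formula comes with a drawing without crossings, in which the variables are disjoint segments of a horizontal line. Each clause is a horizontal segment joined to its variables by vertical *legs*. Positive clauses lie above the line and negative clauses lie below it. By doubling legs, we may assume that every clause has exactly three.

We translate the formula into a system of inequalities along a line. We then build a ring whose cliques enforce those inequalities.

### 5.1. A System of Inequalities

The system has *positions* $0,\dots,N$. Position i has an odd integer variable $s(i)$ and an integer variable $h(i)$. *Step i* leads from position $i-1$ to position i, and Δ denotes the change along a step. Each step is *plain*, *rising* or *falling*. We require

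$$\Delta h\ge0\ \text{ on all steps},\qquad \Delta h\ge\Delta s\ \text{ on rising steps},\qquad \Delta h\ge-\Delta s\ \text{ on falling steps}. \tag{3}$$

There are also *constraints* $(\alpha,\theta)$ with $\alpha\le\theta$. Each has an integer bound c and is of one of two kinds:

$$\text{top:}\quad h(\theta)-h(\alpha)+s(\alpha)+s(\theta)\le2c,$$

$$\text{bottom:}\quad h(\theta)-h(\alpha)-s(\alpha)-s(\theta)\le2c.$$

A solution is *exact* if every $s(i)$ is $\pm1$, and Δh equals 0, Δs and −Δs on plain, rising and falling steps, respectively. Negating s interchanges top with bottom and rising with falling. We call this *mirroring*.

**Positions.** Begin with position 0. Then take the variables from left to right. For each variable, list one position for each upper leg, then a *hub* w, then one position for each lower leg. Keep the upper legs in their left-to-right order, and likewise the lower legs. Finally, immediately after the middle leg of each clause, insert a *gadget* of six positions $p_1,\dots,p_6$.

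**Steps.** In the gadget of a positive clause, the step from $p_1$ to $p_2$ is rising and the step from $p_5$ to $p_6$ is falling. In the gadget of a negative clause these types are interchanged. All other steps are plain.

**Constraints.** The bound of a constraint is the *base* shown below, plus the number of gadgets lying entirely and strictly between its ends. In the last three rows, $t_1<t_2<t_3$ are the legs of a positive clause and $p_1,\dots,p_6$ is its gadget.

| Constraint | Kind | Base |
|---|---|---|
| $(0,0)$ | top | 1 |
| $(0,0)$ | bottom | −1 |
| $(t,w)$, for an upper leg t and its hub w | bottom | 0 |
| $(w,t)$, for a lower leg t and its hub w | top | 0 |
| $(p_1,p_1)$ and $(p_6,p_6)$ | top | −1 |
| $(p_2,p_5)$ and $(p_3,p_4)$ | bottom | 0 |
| $(t_2,p_3)$, $(t_1,p_4)$ and $(p_5,t_3)$ | top | 1 |

A negative clause receives the last three rows with top and bottom interchanged. The two constraints at position 0 say that $s(0)=1$.

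**Lemma 7:** If the system has a solution, then the formula is satisfiable. If the formula is satisfiable, then the system has an exact solution.

**Proof:** Take a solution, and consider the gadget of a positive clause. Its internal constraints and (3) give

$$s(p_1)\le-1,\quad s(p_6)\le-1,\quad s(p_2)+s(p_5)\ge0,\quad s(p_3)+s(p_4)\ge0.$$

It follows that

$$h(p_2)-h(p_1)\ge s(p_2)+1,\qquad h(p_6)-h(p_5)\ge s(p_5)+1. \tag{4}$$

Thus h increases by at least 2 across the gadget. By mirroring, the same holds for every gadget. These increases use up the amount added to each base.

The hub constraints therefore give $s(t)+s(w)\ge0$ for upper legs and $s(t)+s(w)\le0$ for lower legs. With (4), the constraints in the last row of the table give

$$s(t_2)+s(p_2)+s(p_3)\le1,\qquad s(t_1)+s(p_2)+s(p_4)\le1,\qquad 2s(p_5)+s(t_3)\le1. \tag{5}$$

Suppose that s is positive on all three legs. All values are odd, so $s(p_5)\le-1$, and hence $s(p_2)\ge1$. At least one of $s(p_3)$ and $s(p_4)$ is positive, which contradicts (5).

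So some leg has negative s, and its hub has positive s. By mirroring, every negative clause has a hub with negative s. Declaring a variable true when its hub is positive satisfies the formula.

Conversely, take a satisfying assignment. Set $s(0)=1$. Give true hubs the value 1 and false hubs the value −1, and give each leg the value opposite to its hub. In the gadget of a positive clause, set

$$s(p_1)=s(p_6)=-1,\qquad s(p_2)=s(t_3),\qquad s(p_5)=-s(t_3),\qquad s(p_3)=-s(t_2),\qquad s(p_4)=s(t_2).$$

The first and third inequalities of (5) clearly hold. The second reads $s(t_1)+s(t_3)+s(t_2)\le1$, which holds because the clause is satisfied. Use the mirrored values for negative clauses.

Define h by the equations for an exact solution. Then (3) holds, (4) holds with equality, and h increases by exactly 2 across every gadget. Each constraint therefore reduces to an inequality that we have just arranged to hold. ■

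We will use three properties of the system.

**Property 1:** No two constraints $(\alpha,\theta)$ and $(\alpha',\theta')$ of the same kind satisfy $\alpha<\alpha'\le\theta<\theta'$.

To see this for top constraints, note that each gadget is adjacent to a leg of its clause. Constraints of different positive clauses therefore do not cross, because the drawing has no crossings. Those of a single clause are nested or disjoint. Every other top constraint, apart from $(0,0)$, lies in a stretch consisting of one hub, its lower legs and their gadgets. Such a stretch contains no end of a constraint of a positive clause. Within it, the hub constraints share an end, and each gadget constraint stays inside its gadget. Bottom constraints are checked in the same way, using the stretch from the upper legs to the hub.

**Property 2:** No top constraint starts at the head of a rising step or ends at the tail of a falling step. The mirrored statement holds for bottom constraints.

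**Property 3:** Of any two consecutive steps, at least one is plain.

The last two properties are immediate from the construction.

### 5.2. Extending the Bounds

The ring will impose an inequality for every pair of positions. We therefore extend the given bounds to all pairs, in a form that numbers of intervals can represent.

**Lemma 8:** In polynomial time we can compute polynomially bounded integers $\Psi(\alpha,\theta)$, for $0\le\alpha\le\theta\le N$, with the following properties.

i) If $(\alpha,\theta)$ is a top constraint, then $\Psi(\alpha,\theta)$ is its bound.

ii) Every exact solution satisfies $h(\theta)-h(\alpha)+s(\alpha)+s(\theta)\le2\Psi(\alpha,\theta)$ for all $\alpha\le\theta$.

iii) $\Psi(\alpha,\theta')+\Psi(\alpha',\theta)\le\Psi(\alpha,\theta)+\Psi(\alpha',\theta')$ whenever $\alpha<\alpha'\le\theta<\theta'$.

iv) Ψ is unchanged when α moves along a rising step, or when θ moves along a falling step.

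The mirrored statements hold for a function Ψ′ and the bottom constraints.

**Proof:** Write a sequence of *tokens*. For each position in order, write a left block and then a right block. Each top constraint $(\alpha,\theta)$ has one token in the left block of α and one in the right block of θ. Order each block by decreasing position of the constraint's other end. By Property 1, the token pairs are then nested or disjoint, like matched brackets. Append one *spare* token to each block.

Define the following intervals of tokens, called *walls*. Each top constraint gives two walls: the tokens between its own two tokens, taken once with those two and once without them. Each spare token is a wall by itself. Let $\rho(u,v)$ count the walls that contain exactly one of u and v.

For distinct tokens, $\rho(u,v)=0$ exactly when u and v belong to the same constraint. For tokens $u<u'<v<v'$ we also have

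$$\rho(u,v')+\rho(u',v)\le\rho(u,v)+\rho(u',v'), \tag{6}$$

because this inequality holds for the contribution of any one interval.

Put $\Gamma=N+1$. Every bound has absolute value at most Γ. Let $\gamma(u)$ be the bound of the constraint that owns token u, or 0 if u is spare. Let $\bar\alpha=\alpha-1$ if step α is rising, and $\bar\alpha=\alpha$ otherwise. Let $\bar\theta=\theta+1$ if step $\theta+1$ is falling, and $\bar\theta=\theta$ otherwise. Define

$$\Psi(\alpha,\theta)=\min\{\,2\Gamma\rho(u,v)+\gamma(u)\,\},$$

where u ranges over the left block of $\bar\alpha$ and v over the right block of $\bar\theta$.

If $(\bar\alpha,\bar\theta)$ is a top constraint, this minimum is its bound. Otherwise the minimum is at least Γ. Property 2 now gives (i), and Property 3 gives (iv).

In an exact solution, $h-s$ is constant along a rising step and $h+s$ is constant along a falling step. So the left side of (ii) is the same at $(\alpha,\theta)$ as at $(\bar\alpha,\bar\theta)$. It is also at most $2N+2=2\Gamma$. This proves (ii).

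Statement (iii) is an equality if $\bar\alpha=\bar\alpha'$ or $\bar\theta=\bar\theta'$. Otherwise, take minimizers $(u,v)$ for $(\alpha,\theta)$ and $(u',v')$ for $(\alpha',\theta')$. They satisfy $u<u'<v<v'$, and (6) gives (iii). ■

### 5.3. The Ring

Let M be a positive multiple of 4 with $|\Psi|,|\Psi'|\le M/4$, of polynomial size. Put

$$T=N(M+2),\qquad J=2T,\qquad Z=2J,\qquad \kappa=Z+T/2+J.$$

All demands will have quantity 1.

**Long demands.** There are groups $0,1,\dots,N$. Group 0 consists of 2Z copies of one interval. Each group $i\ge1$ consists of M distinct intervals, called *singles*, and two copies of one further interval, called *twins*. Arrange the edges $1,\dots,n-1$ in the order

$$\mathcal L_0,\ e_0,\ \mathcal L_1,\ e_1,\ \dots,\ \mathcal L_N,\ e_N,\ \mathcal R_0,\ f_0,\ \mathcal R_1,\ f_1,\ \dots,\ \mathcal R_N,\ f_N.$$

Here $e_i$ and $f_i$ are single edges. The block $\mathcal L_i$ has one edge for the left end of each distinct interval of group i, and $\mathcal R_i$ has their right ends in the same order. Thus distinct long intervals are incomparable under inclusion. The intervals of group i contain $e_j$ exactly when $j\ge i$, and they contain $f_j$ exactly when $j<i$.

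**Short demands.** Assign step i the pair

$$(a_i^0,b_i^0)=\begin{cases}(M/2,\,M/2)&\text{if it is plain,}\\ (M,\,0)&\text{if it is rising,}\\ (0,\,M)&\text{if it is falling.}\end{cases}$$

Let $X^0_i$ and $Y^0_i$ be the sums of the first i values of $a^0$ and $b^0$. For $0\le\alpha\le\theta\le N$, define

$$G(\alpha,\theta)=J-X^0_\theta+Y^0_\alpha-\Psi(\alpha,\theta),\qquad G'(\alpha,\theta)=J-Y^0_\theta+X^0_\alpha-\Psi'(\alpha,\theta).$$

For $0\le l\le r\le N$, add

$$\mu(l,r)=G(l,r)-G(l-1,r)-G(l,r+1)+G(l-1,r+1)$$

*left* demands with interval $[e_l,e_r]$. In this formula G is 0 if its first argument is −1 or its second is $N+1$. These multiplicities are nonnegative:

- If $l>0$ and $r<N$, this is Lemma 8(iii).
- If $l=0$ and $r<N$, then $\mu=a^0_{r+1}+\Psi(0,r+1)-\Psi(0,r)$. This is 0 on a falling step, by Lemma 8(iv). On any other step, $a^0_{r+1}\ge M/2$.
- If $l>0$ and $r=N$, then $\mu=b^0_l-\Psi(l,N)+\Psi(l-1,N)$. The same argument applies, with rising steps in place of falling steps.
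- Finally, $\mu(0,N)\ge J-NM-M/4\ge0$.

By telescoping, exactly $G(\alpha,\theta)$ left demands contain $[e_\alpha,e_\theta]$. In the same way, add *right* demands $[f_l,f_r]$ so that exactly $G'(\alpha,\theta)$ of them contain $[f_\alpha,f_\theta]$. The instance has polynomial size.

**Lemma 9:** If $\omega^*\le\kappa$, then some routing F with $\omega(F)\le\kappa$ sends all short demands clockwise.

**Proof:** Among the routings with $\omega(F)\le\kappa$, choose one with the fewest counter-clockwise short demands. Since $2Z>\kappa$, group 0 uses both directions.

Suppose that a short demand a goes counter-clockwise. If a is a left demand, let b be a clockwise member of group 0. Then $I_a\subseteq I_b$. If a is a right demand, let b be a counter-clockwise member of group 0. Then $I_a\cap I_b=\emptyset$.

Reverse both a and b. In either case, the new route of each is contained in the old route of the other. Both have quantity 1, so ω does not increase. This contradicts the choice of F. ■

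Now consider any routing that sends all short demands clockwise. Let $n_i^+$ and $n_i^-$ count the clockwise and counter-clockwise members of group i. Let $\phi_i$ be the largest contribution that group i can make to $F\triangle U$, when U may be any closed subset of that group.

We have $\phi_0=\max(n_0^+,n_0^-)$. For $i\ge1$, $\phi_i$ is $M+1$ if the twins go in opposite directions, and $M+2$ otherwise. Define

$$a_i=\phi_i-n_i^-,\qquad b_i=\phi_i-n_i^+,\qquad D=\sum_{i=0}^N n_i^--(Z+T/2),$$

$$x_i=D+\sum_{j=0}^i a_j-X^0_i,\qquad y_i=\sum_{j=0}^i b_j-Y^0_i.$$

**Lemma 10:** Such a routing has $\omega(F)\le\kappa$ if and only if $\sum_i\phi_i\le\kappa$ and, for all $\alpha\le\theta$,

$$x_\theta-y_\alpha\le\Psi(\alpha,\theta),\qquad y_\theta-x_\alpha\le\Psi'(\alpha,\theta). \tag{7}$$

**Proof:** We apply Lemma 1. The admissible sets with no short demand give a maximum of $\sum_i\phi_i$, since all long intervals contain $e_N$.

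Suppose that an admissible set U contains a left demand. Then all its short demands are left demands. Write their intersection as $[e_\alpha,e_\theta]$. The set U contains groups $0,\dots,\alpha$ and avoids all groups after θ. Hence $d(F\triangle U)$ is at most

$$G(\alpha,\theta)+\sum_{i\le\alpha}n_i^++\sum_{\alpha<i\le\theta}\phi_i+\sum_{i>\theta}n_i^-\;=\;\kappa+x_\theta-y_\alpha-\Psi(\alpha,\theta).$$

For every $\alpha\le\theta$, an admissible set attains this value. Take all left demands containing $[e_\alpha,e_\theta]$, all groups up to α, and the best closed subsets of groups $\alpha+1,\dots,\theta$.

Similarly, suppose that the short demands of U are right demands with intersection $[f_\alpha,f_\theta]$. Then U avoids groups $0,\dots,\alpha$ and contains all groups after θ. The corresponding bound, which is again attained for every $\alpha\le\theta$, is

$$G'(\alpha,\theta)+\sum_{i\le\alpha}n_i^-+\sum_{\alpha<i\le\theta}\phi_i+\sum_{i>\theta}n_i^+\;=\;\kappa+y_\theta-x_\alpha-\Psi'(\alpha,\theta).\qquad■$$

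**Proof of Theorem 2:** Membership in NP follows from Lemma 2. We show that the formula is satisfiable exactly when $\omega^*\le\kappa$.

*Suppose that $\omega^*\le\kappa$.* Take the routing of Lemma 9, and set $s(i)=x_i-y_i$ and $h(i)=x_i+y_i$. By (7) and Lemma 8(i), all top and bottom constraints hold. In particular, $s(0)=1$.

For $i\ge1$ we have $a_i,b_i\ge0$ and $a_i+b_i\in\{M,M+2\}$. Therefore $\Delta h=a_i+b_i-M$ is 0 or 2. Since Δs has the same parity as Δh, all values of s are odd. On a rising step, $\Delta h-\Delta s=2b_i\ge0$. On a falling step, $\Delta h+\Delta s=2a_i\ge0$. So (3) holds, and the formula is satisfiable by Lemma 7.

*Suppose that the formula is satisfiable.* Take an exact solution $(s,h)$. Send all short demands clockwise, and route each group $i\ge1$ according to the type of step i:

- **Plain.** Send $(M+\Delta s)/2$ singles clockwise and the rest counter-clockwise. Send the twins in opposite directions.
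- **Rising.** Send all singles clockwise. Send the twins in opposite directions if $\Delta s=0$, and both clockwise if $\Delta s=2$.
- **Falling.** Send all singles counter-clockwise. Send the twins in opposite directions if $\Delta s=0$, and both counter-clockwise if $\Delta s=-2$.

In every case, the changes in $x-y$ and $x+y$ along step i are Δs and Δh.

Send $Z+j$ members of group 0 clockwise, where $j=1+T/2-\sum_{i\ge1}n_i^-$. This is possible because $|j|\le T/2+1\le Z$. Then

$$x_0-y_0=j+\sum_{i\ge1}n_i^--T/2=1.$$

Thus $x-y$ equals s, and $x+y$ differs from h by a constant. Lemma 8(ii) gives (7). Also $\sum_i\phi_i\le Z+|j|+T\le\kappa$. By Lemma 10, $\omega(F)\le\kappa$.

*Making the endpoints distinct.* Replace each node by a path with one node for each demand that ends there. Order these nodes so that demands which shared an endpoint do not cross as chords. Identical demands then become nested chords.

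Every old overlap persists, so $\omega^*$ does not decrease. Conversely, take a routing of the old ring. Two edge-disjoint routes with at most one common endpoint remain edge-disjoint. For a family of identical demands, keep the number sent each way, and give each direction to the chords nearest that side of the ring. This creates no new overlap, so $\omega^*$ is unchanged.

Finally, $\omega^*\le K$ for unit demands. A fully polynomial scheme run with $\varepsilon<1/K$ would therefore solve these instances exactly in polynomial time. ■

## 6. The Slotting Problem

Once the routes are fixed, slotting is the problem of coloring a circular arc graph, which is NP-hard [GJMP80]. We use the following theorem of Karapetian [Kar80]: a family of circular arcs with clique number ω can be colored with at most $3\omega/2$ colors. The proof gives a polynomial-time algorithm.

Let $C^*$ be the optimal number of slots in DRSP. The units in a clique need different slots, so $\omega^*\le C^*$.

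**Theorem 3:** For every fixed $0<\varepsilon\le1$ and arbitrary demand quantities, DRSP has a deterministic two-phased algorithm that uses at most $(3/2+\varepsilon)C^*$ slots. The routing phase takes polynomial time. The slotting phase takes time polynomial in n and the total number of demand units.

**Proof:** Apply Theorem 1 with accuracy $2\varepsilon/3$. Then apply Karapetian's algorithm, with one arc for each routed unit. The number of slots is at most

$$\tfrac32\left(1+\tfrac{2\varepsilon}{3}\right)\omega^*\le\left(\tfrac32+\varepsilon\right)C^*.\qquad■$$

Thus routing by cliques has a strictly better worst case than routing by load, whose worst-case ratio is 2 even when both phases are solved exactly [CCS97]. A standard example shows that no comparison with $\omega^*$ alone can improve the constant 3/2.

**Observation 1:** There are instances with unit demands for which $C^*/\omega^*$ is arbitrarily close to 3/2.

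Take $n=3m-1$ with $m\ge2$, and place one demand between nodes i and $i+m$, modulo n, for each i. Every route has at least m edges. A slot therefore holds at most two demands, and $C^*\ge(3m-1)/2$.

Now send each demand the short way, and index the demands modulo n. A clique containing demand 0 lies among the demands $-(m-1),\dots,m-1$. It contains at most one of i and $i-m$, for each $i=1,\dots,m-1$. Hence $\omega^*\le m$. ■

## 7. Concluding Remarks

The maximum clique can serve as the routing objective that [CCS97] proposed. It predicts the number of slots within a factor of 3/2, and it can be minimized to any fixed accuracy in polynomial time. Unless P = NP, it cannot be minimized exactly in polynomial time, even for unit demands.

The exponent in Theorem 1 is too large for a subroutine in a planning tool. It would be useful to know whether there is a scheme whose exponent does not depend on ε.

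Observation 1 compares $C^*$ with a lower bound. It does not show that a minimum clique routing can need 3/2 times as many slots as the best routing. The exact worst case of minimum clique routing followed by optimal slotting remains open.
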